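# Tight Bounds for Ridge Regression in Binary Classification with Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of ridge regression, including the minimum norm interpolator, on a two-cluster mixture whose labels are flipped with probability $\eta$. Tsigler, Chamon, Frei and Bartlett proved a lower bound on the normalized margin and conjectured that it is tight for constant $\eta$. We disprove the conjecture and find the correct order. The noise enters through $\sqrt\eta$ in place of $1/\sqrt{\log(1/\eta)}$, and the variance term must be computed in the hyperplane orthogonal to the cluster mean. Our lower bound allows noise levels approaching $1/2$ and covariances without a tail of high effective rank. Under an additional fourth moment condition, an upper bound matches it with high probability. For independent sub-Gaussian coordinates we also find the leading constant, and we give a necessary and sufficient condition for benign overfitting that assumes nothing about the spectrum.

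## 1 Introduction

An estimator overfits benignly when it fits noisy labels exactly and still predicts well. In linear regression the covariances that permit this are known, because the upper and lower bounds for the minimum norm interpolator (MNI) match (Bartlett et al., 2020; Tsigler and Bartlett, 2023).

For classification of a two-cluster mixture, Tsigler, Chamon, Frei and Bartlett (2025), cited below as TCFB, obtained matching bounds for clean labels and a one-sided bound for noisy labels. They left four questions open. Is the noisy bound tight? What is the right dependence on the noise level? Is their assumption on the spectrum necessary? Why do the results resemble those for regression? This paper answers these questions.

### 1.1 Problem setting

The data matrix is $X=y\mu^\top+Z\Sigma^{1/2}\in\mathbb R^{n\times p}$, with $p>n$, $\mu\ne0$ and $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_p>0)$. The rows $z_i$ of $Z$ are i.i.d., centered and isotropic, and $y$ is uniform on $\{\pm1\}^n$. A random set $\mathcal F$ contains each index independently with probability $\eta\in[0,1/2)$. The observed labels $\hat y$ equal $-y$ on $\mathcal F$ and $y$ elsewhere. The objects $Z,y,\mathcal F$ are independent. We write
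$$\rho:=1-2\eta,\qquad \sigma^2:=1-\rho^2=4\eta(1-\eta).$$

For $\lambda\in\mathbb R$, the ridge solution and its *margin* are
$$w:=X^\top(XX^\top+\lambda I)^{-1}\hat y,\qquad m:=\mu^\top w/\|\Sigma^{1/2}w\|.$$
For $\lambda=0$ we take the MNI $w=X^\dagger\hat y$, and we put $m=0$ if $w=0$. For Gaussian rows, the error on a fresh clean example is $\Phi(-m)$, where $\Phi$ is the normal distribution function. In general it is at most $m^{-2}$ when $m>0$.

### 1.2 First result: the order of the margin

Our bounds involve a number $\kappa>0$ that measures the total regularization, explicit and implicit. Put $R:=(\Sigma+\kappa I)^{-1}$ and
$$\begin{gathered}
S:=\Sigma R=\operatorname{diag}(d_i),\quad N:=\mu^\top R\mu,\quad f:=\Sigma^{1/2}R\mu/N,\quad b:=\|f\|,\quad D:=S-Nff^\top,\\
V:=\|S\|_F^2/n,\quad \Delta:=\|S\|^2/n,\qquad V_\perp:=\|D\|_F^2/n,\quad \Delta_\perp:=\|D\|^2/n.
\end{gathered}\tag{1}$$
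Here $1/b$ is the margin of the population direction $R\mu$, and $V$ is the usual variance term of ridge regression. We will see that $V_\perp$ is the variance term of the covariance restricted to $\mu^\perp$.

At a fixed confidence level and for $\eta$ below a small constant, the main theorem of TCFB reads
$$\frac1m\lesssim b+\Big(\frac1N+\sigma_\eta\Big)\sqrt V,\qquad \sigma_\eta:=\Big(\log\frac{3+1/\eta}{2}\Big)^{-1/2}.\tag{2}$$
Theorems 6 and 7 show that the true order is
$$\frac1m\asymp\Psi:=b+\frac1\rho\Big(\frac1N+\sqrt\eta\Big)\sqrt{V_\perp}.\tag{3}$$
Each of the two replacements, $\sigma_\eta$ by $\sqrt\eta$ and $V$ by $V_\perp$, can gain an unbounded factor. Theorem 8 identifies the leading constant.

### 1.3 Second result: benign overfitting

For $\lambda\ge0$, let $\kappa_*$ be the unique positive solution of
$$\lambda/\kappa+\operatorname{tr}S=n.\tag{4}$$
Fix $\eta>0$, take $\kappa=\kappa_*$, and suppose that $Z$ has independent sub-Gaussian entries. Corollary 10 shows that $m\to\infty$ in probability if and only if $V$, $b$ and $V/N^2$ tend to zero. It also shows that a tail of high effective rank is necessary, even when the coordinates are dependent.

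### 1.4 Related work

Exact asymptotics for this model are known when $p/n$ converges and $\Sigma$ and $\mu$ are bounded. See Dobriban and Wager (2018) and Mai and Liao (2019) for clean labels, and El Firdoussi and Seddik (2024) for flipped labels. The difference between $V$ and $V_\perp$ is at most $1/n$, so it is invisible in that regime. For regression, Cheng and Montanari (2024) proved dimension-free formulas in terms of $\kappa_*$.

Non-asymptotic bounds were given by Chatterji and Long (2021), Cao et al. (2021), Minsker et al. (2021), and Wang and Thrampoulidis (2022). Hashimoto et al. (2025) study the maximum margin classifier on nearly orthogonal noisy data, where it coincides with the MNI. Their bound is stated through $\|\Sigma\|$, has the scaling $\sqrt\eta$, and comes with a converse in a more specialized setting. Near orthogonality excludes the large spikes allowed here. Buna et al. (2026) bound the excess risk of all linear interpolators from below in the Gaussian model. Their upper bounds concern early-stopped logistic regression.

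The closest work is TCFB, and Section 6 compares the results in detail. We take from it the setting and the separation of the randomness in $Z$ from that in the labels.

### 1.5 Structure of the paper

Section 2 reduces classification to regression. Sections 3 and 4 give the assumptions and results, and Section 5 outlines the arguments. The appendices contain the full proofs.

### 1.6 Additional notation

The norms $\|\cdot\|$ and $\|\cdot\|_F$ are spectral and Frobenius, and $\langle M,M'\rangle:=\operatorname{tr}(M^\top M')$. Constants $c$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constants named in the statement under discussion. The rows are *sub-Gaussian* if $\mathbb E\exp((v^\top z_i)^2/\sigma_x^2)\le2$ for all unit vectors $v$. Constants may then also depend on $\sigma_x$.

## 2 Geometric picture: regression in a hyperplane

Let $\Pi$ be the orthogonal projection onto $\mu^\perp$, and put
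$$\Gamma:=\Sigma^{1/2}\Pi\Sigma^{1/2},\qquad g:=\Sigma^{1/2}\mu/\|\mu\|^2,\qquad A_\perp:=Z\Gamma Z^\top+\lambda I.$$
When $A_\perp\succ0$, define
$$G:=A_\perp^{-1},\quad J:=\Gamma Z^\top G,\quad r:=(I-JZ)g,\quad u:=GZg,\quad h:=\|\mu\|^{-2}+u^\top Zg.$$
None of these depends on the labels.

**Proposition 1.** *If $A_\perp\succ0$, then*
$$\beta:=\mu^\top w=\frac{y^\top G\hat y+u^\top\hat y}{h+2u^\top y+y^\top Gy},\tag{5}$$
*and the denominator is positive. If $\beta\ne0$ and $\theta:=1/\beta$, then*
$$1/|m|=\|r+J(\theta\hat y-y)\|.\tag{6}$$

*Proof.* Let $v:=y+Zg$, so that $X\mu=\|\mu\|^2v$ and $X\Pi=Z\Sigma^{1/2}\Pi$. Then $XX^\top+\lambda I=A_\perp+\|\mu\|^2vv^\top$. Put $\alpha:=(XX^\top+\lambda I)^{-1}\hat y$. We have $\beta=\|\mu\|^2v^\top\alpha$ and $\alpha=G(\hat y-\beta v)$. Solving gives $\beta=v^\top G\hat y/(\|\mu\|^{-2}+v^\top Gv)$, which is (5). Splitting $w$ along $\mu$ and $\mu^\perp$ gives
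$$\Sigma^{1/2}w=\beta g+\Gamma Z^\top\alpha=\beta r+J(\hat y-\beta y).\qquad\blacksquare$$

Thus $m^{-2}$ is exactly the test error of a ridge regression. Its features are $\Pi\Sigma^{1/2}z$, its response is $g^\top z$, and its training responses carry the noise $y-\theta\hat y$. The vector $r$ is the bias, and $J$ maps noise to error. The coordinate of $w/\beta$ along $\mu$ is fixed, so it absorbs no noise.

Regressing on the orthogonal complement of a linear constraint is an old device in array processing (Griffiths and Jim, 1982). The next lemma connects it to (1).

**Lemma 2.** *We have $D=\Gamma(\Gamma+\kappa I)^{-1}$ and $f=(I-D)g$. Consequently $0\preceq D\preceq S$, $Nb^2\le1$, and the $i$-th largest eigenvalue of $D$ lies in $[d_{i+1},d_i]$, with $d_{p+1}:=0$. Moreover,*
$$V-\Delta\le V_\perp\le V,\qquad \sqrt V\le\sqrt{V_\perp}+Nb^2/\sqrt n.$$

*Proof.* Note that $\Gamma=\Sigma-\|\mu\|^2gg^\top$ and $\mu^\top S\mu=\|\mu\|^2-\kappa N$. The Sherman–Morrison formula gives $\kappa(\Gamma+\kappa I)^{-1}=\kappa R+Nff^\top=I-D$. Multiplying by $g$ gives $f$. The rest follows from interlacing and the triangle inequality. $\blacksquare$

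## 3 Assumptions on the data

TCFB control the Gram matrix of the last $p-k$ coordinates. We use a smooth substitute that requires no choice of $k$:
$$A_\kappa:=\lambda I+\kappa ZDZ^\top.$$

**Definition 3.** For $L>1$, let $\mathscr E_\kappa(L)$ be the event on which the following hold.

- (A) $L^{-1}n\kappa I\preceq A_\kappa\preceq Ln\kappa I$.
- (B1) $I-S+SZ^\top ZS/n\succeq I/L$.
- (B2) $\|Zf\|^2\le Lnb^2$.
- (B3) $\|ZD\|_F^2\le Ln\|D\|_F^2$ and $\|ZD\|^2\le L(n\|D\|^2+\|D\|_F^2)$.

### 3.1 Tails of high effective rank

Mark the first $k$ coordinates by the subscript $\le$ and the others by $>$. Let $\Lambda:=\lambda+\sum_{i>k}\lambda_i$. The main theorem of TCFB assumes the following, with a constant $L_0\ge1$ and a large constant $c$.

- (T0) $k<n/c$, $\ \Lambda>cn\lambda_{k+1}$ and $\Lambda^2>n\|\Sigma_>\|_F^2$.
- (T1) $L_0^{-1}\Lambda I\preceq\lambda I+Z_>\Sigma_>Z_>^\top\preceq L_0\Lambda I$.
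- (T2) $L_0^{-1}nI\preceq Z_\le^\top Z_\le\preceq L_0nI$.
- (T3) $\|Z_>\Sigma_>^{1/2}\mu_>\|^2\le L_0n\|\Sigma_>^{1/2}\mu_>\|^2$.
- (T4) $\|Z_>\Sigma_>\|_F^2\le L_0n\|\Sigma_>\|_F^2$ and $\|Z_>\Sigma_>\|^2\le L_0(\|\Sigma_>\|_F^2+n\lambda_{k+1}^2)$.

**Proposition 4.** *Assume (T0)–(T4) with $c=36L_0^2$, and let $\kappa=8L_0^2\Lambda/n$. The sign of $\lambda$ is arbitrary. Then $V\le1/2$, and (A), (B1), (B2) hold with $L=L(L_0)\ge2$. Condition (B3) holds if $k\ge1$. If $k=0$, it holds with $S$ in place of $D$ on its right-hand sides.*

For sub-Gaussian rows, (B3) itself always holds with probability $1-ce^{-n/c}$, by (P2) and (P3) in Appendix A.

### 3.2 General spectra

**Proposition 5.** *Let $\lambda\ge0$ and $\kappa=\kappa_*$. Suppose that either*

1. *the rows are Gaussian and $V\le1-\gamma$ for some $\gamma\in(0,1)$, or*
2. *the rows are sub-Gaussian with independent entries, and $V$ is below a small constant depending on $\sigma_x$.*

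*Then $\mathbb P(\mathscr E_\kappa(L))\ge1-ce^{-n/c}$, with $L$ and $c$ depending only on $\gamma$ or $\sigma_x$.*

The first case includes the MNI for $\Sigma=I$ with $p=1.1n$, and for $\lambda_i=i^{-2}$ with $p\ge2n$. Condition (T0) fails in both examples.

## 4 Main results

### 4.1 Lower bound

**Theorem 6 (Lower bound).** *For every $L>1$ there is a constant $c$ with the following property. Suppose that $V\le1-1/L$, $t\ge1$ and $\rho\sqrt n\ge ct(1+b)$. Consider the inequality*
$$m\ge\frac1c\left[b+\frac1\rho\Big(\frac1N+s\Big)\sqrt{V_\perp+t^2\Delta_\perp}\right]^{-1}.\tag{7}$$

*(a) For every $Z$ in $\mathscr E_\kappa(L)$, with probability at least $1-ce^{-t^2}$ over the labels, (7) holds with*
$$s^2=\min\{\eta e^{t^2},\ 1/\log(1+1/\eta)\}.$$
*If (B3) is only known with $S$ on its right-hand sides, the same holds with $V,\Delta$ in place of $V_\perp,\Delta_\perp$.*

*(b) If the rows are sub-Gaussian, then with probability at least $\mathbb P(\mathscr E_\kappa(L))-ce^{-t^2}$, (7) holds with $s^2=|\mathcal F|/n$.*

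### 4.2 Upper bound

**Theorem 7 (Tightness).** *For every $L>1$ and $\delta\in(0,1)$ there is a constant $c$ with the following property. Suppose that $\mathbb E(v^\top z_i)^4\le L$ for all unit vectors $v$, that $V\le1-1/L$, and that $\rho\sqrt n\ge c(1+b)$. Suppose also that $\eta=0$ or $n\eta\ge c$. Then, with probability at least $\mathbb P(\mathscr E_\kappa(L))-\delta$,*
$$\frac1{c\Psi}\le m\le\frac c\Psi.$$

Some condition on $n\eta$ is needed. When $n\eta$ is bounded, the probability that no label is flipped is bounded away from zero.

### 4.3 The leading constant

**Theorem 8.** *Consider a sequence of problems with $n\to\infty$ and sub-Gaussian rows with independent entries. Keep $L$ and $\sigma_x$ fixed, and let everything else vary. Suppose that $\kappa$ solves (4), $V\le1-1/L$ and $\mathbb P(\mathscr E_\kappa(L))\to1$. Suppose also that $\rho\sqrt n/(1+b)\to\infty$, that $\Delta_\perp/V_\perp\to0$, and that $\eta=0$ or $n\eta\to\infty$. Then*
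$$m=(1+o_{\mathbb P}(1))\sqrt{\frac{1-V_\perp}{b^2+\omega^2V_\perp}},\qquad \omega^2:=\frac1{N^2}+\frac{\sigma^2}{\rho^2}\Big(1+\frac1N\Big)^2.\tag{8}$$

For Gaussian rows and $\lambda\ge0$, Proposition 5 supplies the hypothesis on $\mathscr E_\kappa(L)$. Since the error in (8) is relative, the formula also gives the exponent of the test error when $m\to\infty$.

### 4.4 Regimes of the bound

The terms $\sqrt{V_\perp}/(\rho N)$, $b$ and $\sqrt{\eta V_\perp}/\rho$ of $\Psi$ scale as $\|\mu\|^{-2}$, $\|\mu\|^{-1}$ and $1$. Noisy labels therefore cap the margin at order $\rho/\sqrt{\eta V_\perp}$, however far apart the clusters are.

Regularization raises this cap. For Gaussian rows with $\Sigma=I$, $p\ge2n$ and $\lambda\ge0$, we have $1+\kappa_*\asymp(p+\lambda)/n$ and
$$\Psi\asymp\frac1{\|\mu\|}+\frac{\sqrt{p/n}}{\rho\|\mu\|^2}+\frac{\sqrt{\eta np}}{\rho(p+\lambda)}.$$

### 4.5 Benign overfitting

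The next bound assumes nothing about $\Sigma$, $\mu$ or $\mathscr E_\kappa(L)$.

**Theorem 9.** *Suppose that the rows are sub-Gaussian, $\lambda\ge0$, $\kappa=\kappa_*$ and $\eta>0$. Then*
$$\mathbb P\Big(|m|>\frac c{\sqrt{\eta V}}\Big)\le\frac c{n\eta V}.$$

**Corollary 10.** *Fix $\eta\in(0,1/2)$ and $\sigma_x$. Consider a sequence of problems with $n\to\infty$, sub-Gaussian rows, $\lambda\ge0$ and $\kappa=\kappa_*$.*

*(a) If $m\to\infty$ in probability, then $V\to0$, and there are $k=o(n)$ with $n\lambda_{k+1}+\sqrt n\|\Sigma_>\|_F=o(\Lambda)$.*

*(b) If the entries are independent, then $m\to\infty$ in probability if and only if*
$$V\to0,\qquad b\to0,\qquad V/N^2\to0.$$

For Gaussian rows and $\lambda=0$, part (b) characterizes when the MNI has vanishing test error.

## 5 Proof outline

The first step is deterministic. On $\mathscr E_\kappa(L)$, the matrix $J$ equals $DZ^\top/n$ up to well-conditioned factors on both sides. This yields bounds on all the objects in Proposition 1. Theorem 6 then follows from (6) and the triangle inequality.

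For Theorem 7 we must exclude cancellation in (6). We first replace $\theta$ by a number that does not depend on the labels, which turns the vector in (6) into a shifted sum with random signs. Deleting one row at a time shows that no summand dominates. A Littlewood–Offord inequality then shows that the sum is rarely short. Deleting blocks of about $\sqrt n$ rows gives the constants in Theorem 8.

Theorem 9 uses the fact that the lower bound on $J$ needs only upper bounds on $A_\kappa$ and $ZD$. At $\kappa=\kappa_*$ these hold for every spectrum.

## 6 Detailed comparison with previous results

### 6.1 The bounds of TCFB

By their lemma "Alternative form of the bounds", the quantities that TCFB call $N$, $V$ and $n\Diamond^2$ are within constant factors of our $N$, $V$ and $N^2b^2$ at the $\kappa$ of Proposition 4. Their $\Delta V$ is at least our $\Delta$. Their conditions $t\lesssim\sqrt n$ and $N\gtrsim t\Diamond$ together say that $\sqrt n\gtrsim t(1+b)$. Since $s\le\sigma_\eta$, Theorem 6(a) and Proposition 4 imply their margin bound at every confidence level, including for negative $\lambda$.

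For $\eta=0$ and $b\le\sqrt n$, Lemma 2 gives $\Psi\asymp b+\sqrt V/N$, in agreement with their noiseless result. Their upper bound holds with a fixed positive probability. It requires sub-Gaussian rows whose tail coordinates are symmetric and independent of the first $k$. Theorem 7 replaces these requirements by a fourth moment bound and holds with high probability.

### 6.2 The tightness conjecture

For constant $\eta$, Theorem 7 shows that (2) is tight whenever $V_\perp\asymp V$. By Lemma 2, this is the case if $d_2\gtrsim d_1$. In general the conjecture fails. Take Gaussian rows, $\lambda=0$, any fixed $\eta\in(0,1/2)$, and
$$\Sigma=\operatorname{diag}(p,1,\dots,1),\qquad \mu=(p,0,\dots,0)^\top,\qquad p/n^2\to\infty.$$
Conditions (T0)–(T4) hold with high probability for $k=1$. We have $\kappa_*\sim p/n$, $b^2=1/p$, $N\sim p$, $V\sim1/n$, $V_\perp\sim n/p$ and $\Delta_\perp/V_\perp=1/(p-1)$. The bound (2) guarantees a margin of order $\sqrt n$. Theorem 8 gives
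$$m=(1+o_{\mathbb P}(1))\frac\rho\sigma\sqrt{p/n},$$
which is larger by an unbounded factor.

## 7 Conclusions and further directions

Classification by ridge regression in this model is a regression problem in the hyperplane orthogonal to the mean. This explains why the two problems share their conditions for benign overfitting, and it identifies the correct variance term.

Some cases remain open. Near the interpolation threshold, where $V\to1$, we have only the one-sided Theorem 9. We have not shown that the dependence on $t$ in (7) is optimal. When $\Delta_\perp\asymp V_\perp$, we determine the order of the margin but not its limiting law.

## Appendix A. General probabilistic results

Below, $M,M'$ are fixed matrices and $Z'$ consists of $k$ sub-Gaussian rows of $Z$. Each of (P1)–(P3) holds with probability at least $1-ce^{-t^2}$.

**(P1)** Let $\xi$ have independent centered coordinates with sub-Gaussian norms at most $K$. Then
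$$|\xi^\top M\xi-\mathbb E\xi^\top M\xi|\lesssim K^2(t\|M\|_F+t^2\|M\|),\qquad \|M\xi\|\lesssim K(\|M\|_F+t\|M\|).$$
The first bound is the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). The second follows by applying it to $M^\top M$.

**(P2)** $\|Z'M\|\lesssim\|M\|_F+(\sqrt k+t)\|M\|$ (Tsigler and Bartlett, 2023, Lemma 24).

**(P3)** $|\langle Z'M,Z'M'\rangle-k\langle M,M'\rangle|\lesssim(t\sqrt k+t^2)\|M\|_F\|M'\|_F$. This is Bernstein's inequality, since each row contributes a term of sub-exponential norm at most $\sigma_x^2\|M\|_F\|M'\|_F$.

**(P4)** If the entries are independent, then with probability at least $1-ce^{-k}$,
$$\|Z'MZ'^\top-\operatorname{tr}(M)I\|\lesssim\sqrt k\|M\|_F+k\|M\|.$$
To see this, apply (P1) to the entries of $Z'$ with the matrix $xx'^\top\otimes M$. Then take a union bound over $x,x'$ in a $1/4$-net of the unit sphere of $\mathbb R^k$.

**(P5)** Each of the following holds with probability at least $1-2e^{-t^2/2}$. For sub-Gaussian rows, the least singular value of $Z_\le$ is at least $\sqrt n-c(\sqrt k+t)$ (Vershynin, 2018, Theorem 4.6.1). For Gaussian rows one can take $c=1$, and for $0\preceq M\preceq I$,
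$$\min_{\|x\|=1}\|M^{1/2}Z^\top x\|\ge\sqrt{(\operatorname{tr}M-1)_+}-\sqrt n-t.$$
The Gaussian statements are Gordon's (1985) inequality combined with Gaussian concentration.

**(P6)** If $v_1,\dots,v_j$ are Euclidean vectors of length at least $a$, then a uniformly signed sum $\sum\pm v_i$ lies in any given open ball of radius $a$ with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$ (Kleitman, 1970).

The next lemma uses the classical grouping argument of Kolmogorov and Rogozin.

**Lemma 11.** *Let $x,a_1,\dots,a_n$ be vectors, let $0\le\ell_i\le\|a_i\|$, and suppose that $\ell^2:=\sum\ell_i^2>0$. If $\max\ell_i\le\epsilon\ell$, then $\mathbb P(\|x+\sum y_ia_i\|\le\epsilon\ell)\le c\epsilon$ for an absolute constant $c$.*

*Proof.* We may assume that $\epsilon\le1/6$. Greedily form $j=\lfloor1/(17\epsilon^2)\rfloor$ disjoint groups of indices, each with $\sum\ell_i^2\in[16\epsilon^2\ell^2,17\epsilon^2\ell^2]$. A group sum $v=\sum y_ia_i$ satisfies $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$. By the Paley–Zygmund inequality, $\|v\|\ge2\epsilon\ell$ with probability at least $3/16$. By Chebyshev's inequality, at least $j/8$ group sums are this long, except with probability $c/j$.

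Multiplying each group sum by a fresh random sign preserves the joint law. Condition on everything except the fresh signs of the long groups, and apply (P6). $\blacksquare$

Finally, let $e:=\hat y-\rho y$. The pairs $(y_i,e_i)$ are i.i.d. and centered, with $\mathbb Ey_ie_i=0$, $\mathbb Ee_i^2=\sigma^2$ and $|e_i|\le2$. Expanding the squares shows that, for symmetric $M$,
$$\operatorname{Var}(y^\top My)\le2\|M\|_F^2,\quad \mathbb E(y^\top Me)^2=\sigma^2\|M\|_F^2,\quad \operatorname{Var}(e^\top Me)\le6\sigma^2\|M\|_F^2.\tag{9}$$

## Appendix B. Algebraic decompositions

Replacing $(\Sigma,\mu,\lambda,\kappa)$ by $(\Sigma/\kappa,\mu/\sqrt\kappa,\lambda/\kappa,1)$ leaves $m,S,D,f,N$ and $\mathscr E_\kappa(L)$ unchanged. **We therefore take $\kappa=1$ from now on.** Write
$$\mathscr E:=\mathscr E_\kappa(L),\qquad Y:=ZD,\qquad T:=\operatorname{tr}G,\qquad C:=(I-JZ)\Gamma.$$
To treat bias and variance together, let $(B,B_*,U)$ stand for either $(r,f,u)$ or $(C,D,J^\top)$.

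**Lemma 12.** *Suppose that $A_\perp\succ0$, and let $\tau:=1-Nf^\top r$. Then*
$$(I-D)J=Y^\top G,\qquad A_\kappa G+YJ=I,\tag{10}$$
$$B_*=(I-D)B+Y^\top U,\qquad A_\kappa u=Zf+Yr=ZSr+\tau Zf,\tag{11}$$
$$h=1/N-f^\top r+u^\top Zf=\tau^2/N+r^\top(I-S)r+u^\top A_\kappa u.\tag{12}$$

*Proof.* Lemma 2 gives $(I-D)\Gamma=D$, and hence $A_\perp=A_\kappa+Y\Gamma Z^\top$. These two facts give (10). Multiplying the first identity in (10) by $Zg$ or $Z\Gamma$, and the second by $Zg$, gives (11).

Next, $Zg=Zf+Yg$, and $Y^\top u=(I-D)(g-r)$ by (11). Hence $u^\top Zg=u^\top Zf+f^\top(g-r)$. Since $f^\top g=1/N-\|\mu\|^{-2}$, we obtain the first formula in (12). By (11),
$$u^\top Zf=u^\top A_\kappa u-r^\top Y^\top u=u^\top A_\kappa u-f^\top r+r^\top(I-D)r.$$
Substituting this, with $D=S-Nff^\top$, gives the second formula. $\blacksquare$

**Lemma 13.** *Suppose that $V\le1-1/L$. On $\mathscr E$ we have $A_\perp\succeq nI/L$ and*
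$$\|Y\|\lesssim\sqrt n,\quad T\asymp1,\quad h\asymp1/N,\quad \|r\|\lesssim b,\quad \|u\|\lesssim b/\sqrt n.$$
*In both the spectral and the Frobenius norm,*
$$\|J\|\asymp\|Y\|/n,\qquad \|C\|\lesssim\|D\|+\|Y\|/\sqrt n.$$
*The same holds if (B3) is only known with $S$ on its right-hand sides.*

*Proof.* Either form of (B3) gives $\|Y\|^2\le2Ln$, and we make no other use of it. Since $D\Gamma=D(I-D)^{-1}D$,
$$A_\perp=A_\kappa+Y(I-D)^{-1}Y^\top\succeq nI/L.$$
In particular $T\le L$. The number of eigenvalues of $D$ above $1-1/(4L)$ is at most $nV/(1-1/(2L))\le n(1-1/(2L))$. On the remaining eigenvectors, $(I-D)^{-1}$ is at most $4L$. So at least $n/(2L)$ eigenvalues of $A_\perp$ are at most $9L^2n$, and $T\gtrsim1$.

Let $W:=I-D+Y^\top A_\kappa^{-1}Y$. Then $\|W\|\lesssim1$, and by (A),
$$x^\top Wx\ge x^\top(I-S)x+N(f^\top x)^2+\|Yx\|^2/(Ln).$$
By (B2) and $Nb^2\le1$, we have $\|ZSx\|^2\le2\|Yx\|^2+2LnN(f^\top x)^2$. Condition (B1) now gives $W\succeq I/(2L^2)$.

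Eliminating $G$ from (10) gives $WJ=Y^\top A_\kappa^{-1}$, which proves the claims about $J$. It also gives $W(I-JZ)=(I-Y^\top A_\kappa^{-1}Z)(I-D)$, so
$$Wr=f-Y^\top A_\kappa^{-1}Zf,\qquad WC=D-Y^\top A_\kappa^{-1}Y.$$
The bounds on $r$ and $C$ follow, and the bound on $u$ then follows from (11).

The first formula in (12) gives $h\le1/N+cb^2\lesssim1/N$. In the second formula all three terms are nonnegative. Thus $\|A_\kappa u\|^2\le Lnh$ and $\tau^2\|Zf\|^2\le Lnh$, and (11) yields $\|ZSr\|^2\le4Lnh$. By (B1), $\|r\|^2\lesssim h$. Finally,
$$N^{-1/2}=\tau N^{-1/2}+\sqrt N f^\top r\le\sqrt h+\|r\|\lesssim\sqrt h.\qquad\blacksquare$$

For a set $\Omega$ of indices, let $Z_\Omega,Y_\Omega,U_\Omega$ be the corresponding rows, and $J_\Omega$ the corresponding columns. Let $r^\Omega$ and $C^\Omega$ be $r$ and $C$ computed with the rows in $\Omega$ deleted, or zero if the required inverse does not exist. They are independent of $Z_\Omega$. We need the standard cross-validation identities.

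**Lemma 14.** *If $A_\perp\succ0$, then*
$$G_{\Omega\Omega}^{-1}=\lambda I+Z_\Omega C^\Omega Z_\Omega^\top,\qquad U_\Omega=G_{\Omega\Omega}Z_\Omega B^\Omega,\qquad B^\Omega=B+J_\Omega Z_\Omega B^\Omega.\tag{13}$$

*Proof.* Let $G'$ be the inverse of the block of $A_\perp$ outside $\Omega$, padded with zeros, and let $E:=I-\Gamma Z^\top G'Z$. Block inversion gives the first identity, together with
$$(GZ)_\Omega=G_{\Omega\Omega}Z_\Omega E,\qquad G=G'+G_{\cdot\Omega}G_{\Omega\Omega}^{-1}G_{\Omega\cdot}.$$
Hence $I-JZ=E-J_\Omega Z_\Omega E$. Multiply the formulas for $(GZ)_\Omega$ and $I-JZ$ on the right by $g$ or $\Gamma$. $\blacksquare$

## Appendix C. Proof of the main lower bound

Put $\|M\|_t:=\|M\|_F+t\|M\|$ and $v:=\sqrt{V_\perp+t^2\Delta_\perp}$. Since $t\le\sqrt n$, we have $v\le\sqrt2$. On $\mathscr E$, Lemma 13 and (B3) give
$$\|J\|_t\lesssim v,\qquad \|C\|_t\lesssim\sqrt n\,v,\qquad \|J\|\lesssim n^{-1/2}.\tag{14}$$
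Under the weaker form of (B3), the same holds with $v:=\sqrt{V+t^2\Delta}$. Each probabilistic estimate below fails with probability at most $ce^{-t^2}$.

Let $q:=y^\top G\hat y+u^\top\hat y$ be the numerator in (5). Polarize $y^\top G\hat y$ and apply (P1) to $y\pm\hat y$. Also apply (P1) to $u^\top y$, $u^\top\hat y$ and $J\hat y$. This gives
$$|y^\top G\hat y-\rho T|\lesssim t/\sqrt n,\qquad |u^\top y|+|u^\top\hat y|\lesssim tb/\sqrt n,\qquad \|J\hat y\|\lesssim v.$$
Since $\rho\sqrt n\ge ct(1+b)$, we get $q\ge\rho T/2$, so $m>0$. By (5),
$$|\theta-1|=\frac{|h+u^\top(2y-\hat y)+y^\top G(y-\hat y)|}{q}\lesssim b+\frac1\rho\Big(\frac1N+\frac{\|\hat y-y\|}{\sqrt n}\Big).$$
Write $\theta\hat y-y=(\theta-1)\hat y+(\hat y-y)$ in (6). Then
$$\frac1m\lesssim b+\frac1\rho\Big(\frac1N+\frac{\|\hat y-y\|}{\sqrt n}\Big)v+\|J(\hat y-y)\|.\tag{15}$$

**Part (a).** For fixed $M$, we have $\mathbb E\|M(\hat y-y)\|^2=4\eta\|M\|_F^2$. For $\eta>0$, the coordinates of $\hat y-y$ have sub-Gaussian norm $2/\sqrt{\log(1+1/\eta)}$. Markov's inequality and (P1) therefore give $\|M(\hat y-y)\|\lesssim s\|M\|_t$. Apply this in (15) with $M=I/\sqrt n$ and $M=J$.

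**Part (b).** Let $k:=|\mathcal F|$. Then $\|\hat y-y\|=2\sqrt k$ and $J(\hat y-y)=-2J_{\mathcal F}y_{\mathcal F}$. It remains to prove, conditionally on $\mathcal F$, that
$$\|J_{\mathcal F}y_{\mathcal F}\|\lesssim\sqrt{k/n}\,v.$$
For any fixed constant $c_1$, the case $k\ge n/c_1$ follows from (P1) and (14). So let $1\le k<n/c_1$. By (P2) and (P3),
$$\|Z_{\mathcal F}C^{\mathcal F}\|_t\lesssim(\sqrt k+t)\|C^{\mathcal F}\|_t.$$
If $c_1$ and the constant in the theorem are large, (13) and (14) then give $\|C^{\mathcal F}\|_t\le\|C\|_t+\frac12\|C^{\mathcal F}\|_t$. Hence $\|C^{\mathcal F}\|_t\lesssim\sqrt n\,v$.

If $k\ge t^2$, then (P1) and (13) give
$$\|J_{\mathcal F}y_{\mathcal F}\|\lesssim\|J_{\mathcal F}\|_t\le\|G\|\,\|Z_{\mathcal F}C^{\mathcal F}\|_t\lesssim\sqrt{k/n}\,v.$$
If $k<t^2$, then (P2) gives $\|Z_{\mathcal F}C^{\mathcal F}\|\lesssim\|C^{\mathcal F}\|_t$, and
$$\|J_{\mathcal F}y_{\mathcal F}\|\le\sqrt k\,\|G\|\,\|Z_{\mathcal F}C^{\mathcal F}\|\lesssim\sqrt{k/n}\,v.\qquad\blacksquare$$

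## Appendix D. Proof of tightness

In this appendix $V\le1-1/L$, and constants depend on $L$ and $\delta$. Each application of Markov's or Chebyshev's inequality is allowed to fail with probability a small absolute multiple of $\delta$. We write $J_i$ for the $i$-th column of $J$.

### D.1 Randomness in covariates

**Lemma 15.** *Assume the fourth moment bound of Theorem 7 and $n\ge c$. On $\mathscr E$, outside an event of probability $\delta$ that depends only on $Z$,*
$$\|r\|\gtrsim b,\qquad \|J\|_F^2\asymp V_\perp,\qquad \sum_i\|J_i\|^4\lesssim V_\perp^2/n.$$

*Proof.* By Cauchy–Schwarz, $\mathbb E\|M^\top z_i\|^4\le L\|M\|_F^4$ for fixed $M$. Chebyshev's inequality gives $\|Y\|_F^2\ge n\|D\|_F^2/2$ except with probability $4L/n$. Together with (B3) and Lemma 13, this proves the second claim.

For $B\in\{r,C\}$, put $\zeta_i:=\|z_i^\top B^{\{i\}}\|/\|B^{\{i\}}\|_F$, with $0/0:=0$. Then $\mathbb E\zeta_i^4\le L$, so $\sum\zeta_i^4\lesssim n$ by Markov's inequality. For large $n$, this implies $\|J\|\max\zeta_i\le1/2$. The last identity in (13) then gives $\|B^{\{i\}}\|_F\le2\|B\|_F$. By the middle identity, the $i$-th row of $U$ has norm $\lesssim\zeta_i\|B\|_F/n$.

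For $B=C$, this says that $\|J_i\|\lesssim\zeta_i\sqrt{V_\perp/n}$, which proves the third claim. For $B=r$, it gives $\|u\|\lesssim\|r\|/\sqrt n$. By (11), $b\le\|r\|+\|Y\|\|u\|\lesssim\|r\|$. $\blacksquare$

### D.2 Randomness in labels

Define
$$\theta_0:=(1+h/T)/\rho,\qquad \xi:=\theta_0\hat y-y,\qquad \varepsilon:=(1+b)/(\rho\sqrt n).$$
Given $Z$ in $\mathscr E$, the coordinates of $\xi=\theta_0e+(h/T)y$ are i.i.d. and centered. Their variance is
$$\omega_0^2:=\frac{h^2}{T^2}+\frac{\sigma^2}{\rho^2}\Big(1+\frac hT\Big)^2\asymp\frac1{\rho^2}\Big(\frac1{N^2}+\eta\Big),\tag{16}$$
where we used $\rho^2+\sigma^2=1$.

**Lemma 16.** *Let $\varepsilon\le1/c$. For $Z$ in $\mathscr E$, with probability at least $1-\delta$ over the labels, $m>0$ and*
$$\big|1/m-\|r+J\xi\|\big|\lesssim\varepsilon\Psi.$$

*Proof.* The numerator in (5) is $q=\rho y^\top Gy+y^\top Ge+\rho u^\top y+u^\top e$. Substitution gives
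$$\theta-\theta_0=h\Big(\frac1q-\frac1{\rho T}\Big)+\frac{u^\top y}q-\frac{u^\top e+y^\top Ge}{\rho q}.$$
By (9), Lemma 13 and Chebyshev's inequality,
$$|q-\rho T|\lesssim\varepsilon\rho,\quad |u^\top y|\lesssim\varepsilon\rho b,\quad |u^\top e|+|y^\top Ge|\lesssim\varepsilon\rho\sigma,\quad \|J\hat y\|\lesssim\sqrt{V_\perp}\le1.$$
Thus $q\gtrsim\rho$ and $|\theta-\theta_0|\lesssim\varepsilon\big(1/(\rho N)+b+\sigma/\rho\big)$. By (6), the difference in the statement is at most $|\theta-\theta_0|\|J\hat y\|\lesssim\varepsilon\Psi$. $\blacksquare$

### D.3 Proof of Theorem 7

The lower bound is Theorem 6(a) with $t$ depending on $L$ and $\delta$, since $\Delta_\perp\le V_\perp$. For the upper bound, by Lemma 16 it suffices to show that $\|r+J\xi\|\gtrsim\Psi$ and then take $\varepsilon$ small.

Fix $Z$ satisfying the conclusions of Lemma 15. Given $\mathcal F$, we have $J\xi=\sum y_ia_i$, where $a_i=(\theta_0-1)J_i$ for $i\notin\mathcal F$ and $a_i=-(\theta_0+1)J_i$ for $i\in\mathcal F$. We apply Lemma 11 twice, with $\epsilon$ a small multiple of $\delta$.

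First take $\ell_i=h\|J_i\|/(\rho T)$, which is allowed because $\theta_0-1\ge h/(\rho T)$. By Lemma 15, $\max\ell_i/\ell\lesssim n^{-1/4}$, which is below $\epsilon$ for large $n$. We obtain
$$\|r+J\xi\|\gtrsim\sqrt{V_\perp}/(\rho N).$$

Next, if $\eta>0$, take $\ell_i=\|J_i\|\mathbf 1_{\{i\in\mathcal F\}}/\rho$. The sum $\sum_{i\in\mathcal F}\|J_i\|^2$ has mean $\asymp\eta V_\perp$ and variance $\lesssim\eta V_\perp^2/n$. Since $n\eta$ is large, Chebyshev's inequality shows that this sum is $\gtrsim\eta V_\perp$. Markov's inequality gives $\sum_{i\in\mathcal F}\|J_i\|^4\lesssim\eta V_\perp^2/n$. Hence $\max\ell_i/\ell\lesssim(n\eta)^{-1/4}$, which is again below $\epsilon$, and
$$\|r+J\xi\|\gtrsim\sqrt{\eta V_\perp}/\rho.$$

By (16), the two bounds give $\|r+J\xi\|\gtrsim\omega_0\sqrt{V_\perp}$. Markov's inequality gives $\|J\xi\|\lesssim\omega_0\sqrt{V_\perp}$. Therefore
$$b\lesssim\|r\|\le\|r+J\xi\|+\|J\xi\|\lesssim\|r+J\xi\|.$$
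Every term of $\Psi$ is now bounded by a multiple of $\|r+J\xi\|$. $\blacksquare$

## Appendix E. Proof of Theorem 8

**Labels.** Given $Z$ in $\mathscr E$, the mean of $\|r+J\xi\|^2$ is $\|r\|^2+\omega_0^2\|J\|_F^2$. Its variance is at most a constant times
$$\omega_0^2\|J\|^2\|r\|^2+\omega_0^4\|J\|^2\|J\|_F^2+\operatorname{Var}(\xi_1^2)\sum_i\|J_i\|^4.$$
By (B3) and Lemma 13, $\|J\|^2\lesssim\Delta_\perp+V_\perp/n=o(V_\perp)$. If $\eta=0$, then $\operatorname{Var}(\xi_1^2)=0$. Otherwise $\xi_1^2\le(\theta_0+1)^2\le\omega_0^2/\eta$, so $\operatorname{Var}(\xi_1^2)\le\omega_0^4/\eta$. By Lemma 15 and (16), the variance is $o_{\mathbb P}(\Psi^4)$. Lemma 16 then gives $\mathbb P(m>0)\to1$ and
$$m^{-2}=\|r\|^2+\omega_0^2\|J\|_F^2+o_{\mathbb P}(\Psi^2).$$
Since $\Psi^2\asymp b^2+\omega^2V_\perp$, it remains to prove that, in probability,
$$T\to1,\qquad Nh\to1,\qquad \|r\|^2\sim\frac{b^2}{1-V_\perp},\qquad \|J\|_F^2\sim\frac{V_\perp}{1-V_\perp}.\tag{17}$$
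These are regression formulas of the kind proved by Cheng and Montanari (2024). We derive them directly, because we need them with no condition on the target $g$.

**Blocks.** Partition the rows into blocks $\Omega$ of sizes $k\asymp\sqrt n$. In each block we apply (P3), with $t=k^{1/4}$, and (P4) to a bounded number of matrices independent of $Z_\Omega$. By a union bound, these estimates and $\mathscr E$ hold together with probability tending to one. We work on this event. All error terms below are uniform over blocks.

By (13), $\|B^\Omega-B\|_F\lesssim n^{-1/4}\|B^\Omega\|_F$. Also $\|B\|_F\lesssim\|B_*\|_F$ by Lemma 13. Hence
$$\|B^\Omega-B\|_F\lesssim n^{-1/4}\|B_*\|_F.$$
In particular, $C^\Omega-C$ has Frobenius norm $O(n^{1/4})$. Its rank is at most $k$, so its nuclear norm is $O(\sqrt n)$. Moreover, $\|C^\Omega\|=O(n^{1/4})$ and $\|C^\Omega\|_F=O(\sqrt n)$. By (13) and (P4), in spectral norm,
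$$G_{\Omega\Omega}^{-1}=(\lambda+\operatorname{tr}C)I+O(n^{3/4}),\qquad Z_\Omega DC^\Omega Z_\Omega^\top=\operatorname{tr}(DC)I+O(n^{3/4}).$$
Put $\chi:=n/(\lambda+\operatorname{tr}C)$ and $a:=\chi\operatorname{tr}(DC)/n$. Since $G_{\Omega\Omega}^{-1}\succeq nI/L$, we have $0<\chi\lesssim1$ and $|a|\lesssim1$. Therefore
$$nG_{\Omega\Omega}=\chi I+o(1),\qquad Y_\Omega J_\Omega=Z_\Omega DC^\Omega Z_\Omega^\top G_{\Omega\Omega}=aI+o(1).$$
Summing traces gives $T=\chi+o(1)$ and $\operatorname{tr}(YJ)=an+o(n)$.

**The value of $\chi$.** The trace of the second identity in (10) gives
$$1-a+o(1)=\operatorname{tr}(A_\kappa G)/n\ge T/L\gtrsim1.$$
By (4) and Lemma 2, $\lambda+\operatorname{tr}D=n+O(1)$. The trace of $D=(I-D)C+Y^\top J^\top$ therefore gives $1=(1-a)/\chi+a+o(1)$. Hence $\chi\to1$ and $T\to1$.

**Second moments.** For $M\in\{B_*,DB_*,B^\Omega,DB^\Omega\}$, (13) and (P3) give
$$\langle U_\Omega,Z_\Omega M\rangle=\frac kn\Big(\langle B,M\rangle+o(\|B_*\|_F^2)\Big).\tag{18}$$
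Take the inner product of $B_*=(I-D)B+Y^\top U$ with $B_*$, and sum (18) with $M=DB_*$ over blocks. This yields
$$\langle B,B_*\rangle\sim\|B_*\|_F^2.$$
For $B=C$, it follows that $a=V_\perp+o(1)$.

Now take the inner product of the same identity with $B$. By (13),
$$Y_\Omega B=Z_\Omega DB^\Omega-(aI+o(1))Z_\Omega B^\Omega.$$
Use (18) with $M=DB^\Omega$ and $M=B^\Omega$, and bound the remainder by $\|U_\Omega\|_F\|Z_\Omega B^\Omega\|_F\lesssim k\|B_*\|_F^2/n$. We get
$$\langle B_*,B\rangle=(1-a)\|B\|_F^2+o(\|B_*\|_F^2).$$
Thus $\|B\|_F^2\sim\|B_*\|_F^2/(1-V_\perp)$. For $B=r$, this is the third claim in (17). For $B=C$ it gives the fourth, because (P3) shows that
$$\|J\|_F^2=\sum_\Omega\|G_{\Omega\Omega}Z_\Omega C^\Omega\|_F^2\sim\|C\|_F^2/n.$$
Finally, (18) with $M=f$ gives $u^\top Zf=f^\top r+o(b^2)$. By (12) and $Nb^2\le1$, we have $Nh\to1$. $\blacksquare$

## Appendix F. Proofs for benign overfitting

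**Proof of Theorem 9.** It suffices to treat $\lambda>0$, so that $A_\perp\succ0$. Indeed, $w$ and $\kappa_*$ are continuous as $\lambda\downarrow0$, and Fatou's lemma then gives the case $\lambda=0$. We may also assume that $n\eta V$ exceeds a large constant, since otherwise the claim is vacuous. In particular, $V_\perp\ge V-1/n\ge V/2$.

By (4), $\lambda+\operatorname{tr}D\le n$ and $V\le1$. By (P2) and (P3), except with probability $ce^{-n/c}$,
$$\|A_\kappa\|\lesssim n,\qquad \|Y\|\lesssim\sqrt n,\qquad \|Y\|_F^2\gtrsim n^2V.$$
Suppose that exactly $j$ singular values of $J$ exceed $n^{-1/2}$, and let $J'$ be $J$ with these set to zero. By (10),
$$Y=A_\kappa J^\top(I-D)+YJY.$$
So $Y$ is within Frobenius distance $cn\|J'\|_F$ of a matrix of rank at most $2j$. The Eckart–Young theorem gives $\|Y\|_F^2\le2j\|Y\|^2+cn^2\|J'\|_F^2$. Hence
$$j/n+\|J'\|_F^2\gtrsim V.$$

Let $O$ be the contraction that shrinks the $j$ large left singular directions of $J$ so that their singular values in $OJ$ equal $n^{-1/2}$. Let $P$ be the projection onto $(Or)^\perp$, and put $H:=(POJ)^\top POJ$. Then $\|H\|\le1/n$ and
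$$\operatorname{tr}H\ge j/n+\|J'\|_F^2-1/n\gtrsim V.$$
Since $\|H\|_F^2\le\operatorname{tr}H/n$, (9) shows that, except with probability $c/(n\eta V)$,
$$y^\top Hy\ge\tfrac34\operatorname{tr}H,\qquad e^\top He\ge\tfrac34\sigma^2\operatorname{tr}H,\qquad |y^\top He|\le\tfrac14\sigma\operatorname{tr}H.$$
If $\beta=0$, then $m=0$. Otherwise apply $PO$ to the vector in (6), and write $\theta\hat y-y=\theta e+(\theta\rho-1)y$. This gives
$$m^{-2}\ge\tfrac12\big(\theta^2\sigma^2+(\theta\rho-1)^2\big)\operatorname{tr}H=\tfrac12\big((\theta-\rho)^2+\sigma^2\big)\operatorname{tr}H\gtrsim\eta V.\qquad\blacksquare$$

**Proof of Corollary 10.** (a) If $V$ stays away from zero along a subsequence, Theorem 9 bounds $m$ there with probability tending to one. So $V\to0$.

Let $k$ be the number of $d_i$ above $V^{1/4}$. Then $k\le n\sqrt V$. Since $d_i\le\lambda_i$, (4) gives $\Lambda\ge n-k$. For large $n$ and $i>k$ we have $\lambda_i\le2d_i$. Hence $n\lambda_{k+1}+\sqrt n\|\Sigma_>\|_F\le2n(V^{1/4}+V^{1/2})=o(\Lambda)$.

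(b) If $V\to0$, then $\mathbb P(\mathscr E)\to1$ by Proposition 5. The three conditions imply $\Psi\to0$, so Theorem 7 gives $m\to\infty$.

Conversely, let $m\to\infty$. Then $V\to0$ by (a), and again $\mathbb P(\mathscr E)\to1$. To show that $b$ is bounded, we use a sign symmetry of the labels, as TCFB do in their upper bound. Fix $Z$ in $\mathscr E$, and suppose that both $(y,\hat y)$ and $(-y,-\hat y)$ give $m>1$. By (6), there are $\theta_\pm>0$ with
$$\|r\pm J(\theta_\pm\hat y-y)\|<1.$$
A convex combination of these two vectors eliminates $J\hat y$ and shows that $\|r\|<1+\|Jy\|\lesssim1$. If $b\to\infty$ along a subsequence, this contradicts Lemma 15 on a set of $Z$ of probability at least $1/2-o(1)$. For those $Z$, we have $m>1$ with conditional probability at most $1/2$, which is incompatible with $m\to\infty$.

So $b$ is bounded, Theorem 7 applies, and $\Psi\to0$. Thus $b\to0$ and $\sqrt{V_\perp}/N\to0$. Lemma 2 then gives $\sqrt V/N\to0$. $\blacksquare$

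## Appendix G. Verifying the assumptions

**Lemma 17.** *If $Z_\le^\top Z_\le\succeq nI/c_1$, $d_{k+1}\le1-1/c_1$ and $\|Z_>S_>\|^2\le c_1n$, then (B1) holds with $L=L(c_1)$.*

*Proof.* Suppose that $x^\top(I-S)x+\|ZSx\|^2/n\le1$. Then $\|x_>\|\lesssim1$ and $\|(I-S_\le)x_\le\|\le1$. Also
$$\|S_\le x_\le\|\lesssim n^{-1/2}(\|ZSx\|+\|Z_>S_>x_>\|)\lesssim1.$$
Hence $\|x\|\lesssim1$. $\blacksquare$

**Proof of Proposition 4.** With $\kappa=1$, we have $\Lambda=n/(8L_0^2)$. By (T0), $\lambda_{k+1}\le1$ and $V\le k/n+\Lambda^2/n^2\le1/2$. By (T4),
$$\|Z_>S_>\|^2\le\|Z_>\Sigma_>\|^2\le2L_0\Lambda^2/n=\Lambda/(4L_0)\le n.$$
Lemma 17 gives (B1). Since $(I+\Sigma_>)f_>=\Sigma_>^{1/2}\mu_>/N$, condition (T3) gives
$$\|Z_>f_>\|\le\|Z_>(I+\Sigma_>)f_>\|+\|Z_>\Sigma_>f_>\|\le3\sqrt{L_0n}\,\|f_>\|.\tag{19}$$
Together with (T2), this proves (B2).

The upper bound in (A) follows from $A_\kappa\preceq\lambda I+Z_>\Sigma_>Z_>^\top+Z_\le Z_\le^\top$. For the lower bound, note that
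$$x^\top Dx=\min_{a\in\mathbb R}\|R^{1/2}(\Sigma^{1/2}x-a\mu)\|^2.$$
Drop the first $k$ coordinates, minimize, and use $N^2\|f_>\|^2\le\lambda_{k+1}\mu_>^\top R_>\mu_>$. This gives
$$x^\top Dx\ge x_>^\top S_>x_>-\lambda_{k+1}(f_>^\top x_>)^2/\|f_>\|^2,$$
where the last term is absent if $\mu_>=0$. Since $S_>\succeq\Sigma_>-\Sigma_>^2$, conditions (T0), (T1) and (19) yield
$$A_\kappa\succeq\Big(\frac\Lambda{L_0}-\frac\Lambda{4L_0}-9L_0n\lambda_{k+1}\Big)I\succeq\frac\Lambda{2L_0}I.$$

For (B3), let $D_\le$ be the first $k$ rows of $D$. The remaining rows are $[0,S_>]-Nf_>f^\top$. Hence $N\|f_>\|\|f\|\le\|S_>\|+\|D\|$, and
$$ZD=Z_\le D_\le+[0,Z_>S_>]-NZ_>f_>f^\top.$$
Since $\Sigma_>/2\preceq S_>\preceq\Sigma_>$, conditions (T2), (T4) and (19) give
$$\|ZD\|_F\lesssim\sqrt n(\|D\|_F+\|S_>\|_F),\qquad \|ZD\|\lesssim\sqrt n(\|D\|+\|S_>\|)+\|S_>\|_F.$$
If $k\ge1$, interlacing bounds both norms of $S_>$ by those of $D$. If $k=0$, both norms of $D$ are bounded by those of $S$. $\blacksquare$

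**Proof of Proposition 5.** We may assume that $n$ is large. By (4) and Lemma 2, $n-1\le\lambda+\operatorname{tr}D\le n$. Applying (P2) and (P3) with $t=\sqrt n$ gives (B2), (B3), the upper bound in (A), and $\|ZS\|\lesssim\sqrt n$.

In case 2, put $\gamma=1/2$. In both cases, let $k$ be the number of indices with $d_i^2>1-\gamma/2$, so that $k\le nV/(1-\gamma/2)$. This is at most $(1-\gamma/2)n$ in case 1 and a small multiple of $n$ in case 2. Thus (P5) and Lemma 17 give (B1). It remains to bound $A_\kappa$ from below.

*Case 1.* The bound is immediate if $\lambda\ge\gamma n/8$. Otherwise let $M:=2D-D^2$. Then $0\preceq M\preceq I$, $M\preceq2D$, and
$$\operatorname{tr}M-1\ge2(n-1-\lambda)-(1-\gamma)n-1\ge(1+\gamma/2)n.$$
By (P5), with $t$ a small multiple of $\gamma\sqrt n$, we have $A_\kappa\succeq ZMZ^\top/2\succeq nI/c$.

*Case 2.* Let $M$ be $D$ with its eigenvalues above $\sqrt V$ set to zero. Then $\operatorname{tr}M\ge\operatorname{tr}D-n\sqrt V$, $\|M\|\le\sqrt V$ and $\|M\|_F\le\sqrt{nV}$. By (P4),
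$$A_\kappa\succeq\lambda I+ZMZ^\top\succeq(n-1-cn\sqrt V)I\succeq nI/2.\qquad\blacksquare$$
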